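\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[toc,page]{appendix}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{\vert #1\rangle}
\newcommand{\bra}[1]{\langle #1\vert}
\newcommand{\proj}[1]{\vert #1\rangle\langle #1\vert}

\title{\large\textbf{Certifying Quantum States without Trusting the Mixing Time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shadow overlap certifies an $n$-qubit state from single-qubit measurements and amplitude queries, provided that a Markov chain defined by the target mixes rapidly. When this assumption fails, a state orthogonal to the target can obtain a perfect score. Sun, Waite, Bremner, and Ferrie therefore proposed checking applicability from the amplitude queries themselves. We determine the cost of dispensing with trust in the assumption. Consider verifiers that are sound for every target, and that accept every rapidly mixing target whose probabilities are at most $C2^{-n}$. The optimal number of copies plus queries is $\exp(\Theta(n^{1/3}\ln^{2/3}C))$, for all $C$ between a fixed polynomial and $2^n$. Non-adaptive, target-independent Pauli measurements attain this bound, and adaptive single-qubit measurements cannot beat it. We also determine the exponent of the query complexity of a purely classical applicability check. For chains that flip a constant number of bits, this complexity is $2^{\Theta(n)}$ even when $C$ is polynomial. Finally, certifying targets that need not mix costs $\exp(\Theta(\sqrt{n\ln C}))$. Amplitude queries therefore cannot replace the stronger oracle in the universal protocol of Gupta, He, and O'Donnell.
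\end{abstract}

\tableofcontents

\section{Introduction}
A certificate for a quantum state is useful only if the wrong state cannot obtain it. For the shadow overlap of Huang, Preskill, and Soleimanifar~\cite{HPS}, this guarantee is conditional. Their protocol needs only Pauli measurements of the laboratory state and computational-basis amplitudes of the target. Its soundness, however, depends on the spectral gap of a Markov chain on up to $2^n$ strings. A user whose target is a program that returns amplitudes, such as a neural network, usually does not know this gap.

\paragraph{Prior work.}
Rapid mixing was proved in~\cite{HPS} for Haar-random targets and several structured families. For typical targets, later work achieved constant robustness~\cite{CLSW,CLS} and determined the copy complexity for all fixed fidelity thresholds~\cite{CB}. These theorems do not tell the user whether a given target is typical. Gupta, He, and O'Donnell~\cite{GHO} certify every pure state with polynomially many adaptive single-qubit measurements, but their verifier queries the target in arbitrary product bases. Pauli measurements estimate the fidelity with every target from $o(2^{0.9675n})$ copies~\cite{ADLY}, given a full description of that target.

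Sun, Waite, Bremner, and Ferrie~\cite{SWBF} keep the amplitude oracle and add an empirical check, which samples a local sufficient condition for rapid mixing. Their check is efficient when the largest probability of the target is at most $\mathrm{poly}(n)2^{-n}$, and they present it as a diagnostic for arbitrary targets. They also note that the oracle of~\cite{GHO} is expensive to compute from amplitudes. Their work suggests three questions: 1) What does it cost to certify all rapidly mixing targets while remaining sound on all others? 2) Can an efficient classical check separate rapidly mixing targets from those on which the shadow overlap fails completely? 3) Could a different protocol certify all targets efficiently from amplitude queries?

Testing expansion and estimating mixing times are known to be hard for general graphs and chains~\cite{GR,BBM}. Those results do not answer these questions. Here the chain must live on a dense part of the hypercube, where concentration of measure restricts its bottlenecks. The verifier also holds quantum states, which it may measure in any product basis.

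\paragraph{Contributions.}
We answer all three questions, with upper and lower bounds that match up to a constant in the exponent.
\begin{itemize}
\item \textbf{Unconditional soundness}: We give a protocol that checks its own applicability. For polynomial $C$ and polynomial mixing time, its cost is $\exp(\widetilde{\mathcal O}(n^{1/3}))$.
\item \textbf{Optimality}: We prove a matching lower bound for arbitrary adaptive single-qubit measurements interleaved with queries.
\item \textbf{Classical checks}: We determine the query complexity of separating rapid mixing from disconnection, as a function of the number of bits flipped.
\item \textbf{Limits of amplitude queries}: We determine the cost of certification when no mixing is assumed.
\end{itemize}

\subparagraph{Outline.}
Section~\ref{sec:main} states the theorems. Section~\ref{sec:guarantees} presents the protocol and the two propositions behind the lower bounds, and Section~\ref{sec:discussion} discusses their scope. Appendices~\ref{app:upper} to~\ref{app:rest} contain the proofs.

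\section{Main Results}\label{sec:main}
Let $\ket\psi$ be a target on $n\ge2$ qubits, let $\rho$ be the laboratory state, and put $F=\bra\psi\rho\ket\psi$. A query at $x\in\{0,1\}^n$ returns $\Psi(x)=\langle x\vert\psi\rangle$. We write $\pi(x)=|\Psi(x)|^2$ and call $\pi$, or the target, \emph{$C$-flat} if $\pi(x)\le C2^{-n}$ for all $x$. This $C$ is the rejection-sampling parameter of~\cite{SWBF}. Haar-random states are typically $\mathcal O(n)$-flat, and every state is $2^n$-flat.

The \emph{$k$-flip chain} $P$ on $\supp\pi$ proposes a uniformly random string $y$ with Hamming distance $1\le d(x,y)\le k$ from the current string $x$. It moves there with probability $\pi(y)/(\pi(x)+\pi(y))$. As in~\cite{SWBF}, we call its inverse spectral gap $\tau_k$ the mixing time.

\begin{definition}[Protocols and Their Cost]
A protocol receives independent copies of $\rho$ one at a time. While it holds a copy, it may perform single-qubit measurements and make queries in any order, choosing each action from all earlier results. It then discards the copy. Its \emph{cost} is the worst-case number of copies plus queries. Classical computation is free.

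The protocol is \emph{$\epsilon$-sound} if, for every target and every $\rho$ with $F\le1-\epsilon$, it accepts with probability at most $1/3$. It is \emph{complete} on a class of targets if it accepts $\rho=\proj\psi$ with probability at least $2/3$ for every $\ket\psi$ in that class.
\end{definition}

Soundness carries no promise on the target. Outside its completeness class, a protocol is allowed to reject even the correct state.

\begin{theorem}[Certification with Unconditional Soundness]\label{thm:upper}
Let $C,\tau\ge1$, $1\le k\le n$, $0<\epsilon<1$, and $h=\ln(2Cn/\epsilon)$. There is an $\epsilon$-sound protocol of cost
\[
\tau^2\exp\big(\mathcal O(k+h+n^{1/3}h^{2/3})\big)
\]
that accepts with probability at least $2/3$ whenever the target is $C$-flat, $\tau_k\le\tau$, and $F\ge1-c\epsilon/(\tau n^2)$. Here $c>0$ is an absolute constant. The protocol uses Pauli measurements that are non-adaptive and independent of the target.
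\end{theorem}

For constant $k$ and polynomial $\tau$ and $1/\epsilon$, the cost is $2^{o(n)}$ whenever $C=2^{o(n)}$. Since the measurements do not depend on the target, one data set serves $M$ targets after $\mathcal O(\ln M)$ repetitions. The proof is in Appendix~\ref{app:upper}.

In the next three theorems, $a$ is a sufficiently large absolute constant, $c>0$ is a sufficiently small one, $n$ is large, and $n^a\le C\le2^n$.

\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Every $\frac12$-sound protocol that is complete on the $C$-flat targets with $\tau_1\le n^a$ has cost at least
\[
\exp\big(c\,n^{1/3}\ln^{2/3}C\big).
\]
This holds even if soundness is required only for $C$-flat targets.
\end{theorem}

The bound applies in particular to any fidelity estimator equipped with an applicability check, if the pair must answer on all rapidly mixing $C$-flat targets and must be accurate whenever it answers.

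To describe how the shadow overlap fails, call $\chi:\{0,1\}^n\to\{\pm1\}$ \emph{$k$-consistent} if $\chi(x)=\chi(y)$ for all $x,y\in\supp\pi$ with $d(x,y)\le k$. Call $\pi$ \emph{$k$-split} if some $k$-consistent $\chi$ satisfies $|\sum_x\pi(x)\chi(x)|\le1/5$. We also regard $\chi$ as a diagonal unitary. For a $k$-split target, $\chi\ket\psi$ has fidelity at most $1/25$, yet its expected $k$-flip shadow overlap is one.

\begin{theorem}[Query Complexity of the Applicability Check]\label{thm:check}
Let $1\le k\le c\sqrt{n\ln C}$. Distinguishing $C$-flat targets with $\tau_1\le n^a$ from $C$-flat $k$-split targets, using amplitude queries alone, has bounded-error query complexity
\[
\exp\Big(\Theta\Big(\min\Big\{n,\ \frac{n\ln^2C}{k^2}\Big\}\Big)\Big).
\]
\end{theorem}

For constant $k$ and polynomial $C$, every efficient check must therefore reject some rapidly mixing target or accept some split one. This includes the check of~\cite{SWBF}. Testable sufficient conditions can still be useful, but none of them captures rapid mixing.

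\begin{theorem}[Certification without Mixing]\label{thm:all}
The least cost of a $\frac12$-sound protocol that is complete on all $C$-flat targets is $\exp(\Theta(\sqrt{n\ln C}))$.
\end{theorem}

At $C=2^n$, this says that certifying every state from amplitude queries costs $2^{\Omega(n)}$, whereas the cost with the oracle of~\cite{GHO} is polynomial. The table compares the three regimes, with $C$-flat targets throughout.

\begin{center}
\begin{tabular}{lll}
\toprule
Complete on & Sound on & Cost\\
\midrule
rapidly mixing targets & rapidly mixing targets & $\mathrm{poly}(n)$~\cite{HPS}\\
rapidly mixing targets & all targets & $\exp(\Theta(n^{1/3}\ln^{2/3}C))$\\
all targets & all targets & $\exp(\Theta(n^{1/2}\ln^{1/2}C))$\\
\bottomrule
\end{tabular}
\end{center}

\section{Certification and Performance Guarantees}\label{sec:guarantees}
\subsection{Certification Procedure}\label{sec:procedure}
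The protocol uses two kinds of observable. The first is the shadow overlap~\cite{HPS}. For a nonempty $S\subseteq[n]$, let $x\oplus S$ denote $x$ with the bits in $S$ flipped. On the span of each pair $\{\ket x,\ket{x\oplus S}\}$, let $L_S$ project onto the restriction of $\ket\psi$, and let it vanish if that restriction is zero. Let $L$ be the average of $L_S$ over $1\le|S|\le k$. Then $\proj\psi\preceq L\preceq I$, the operator $L$ vanishes off $\supp\pi$, and
\begin{equation}\label{eq:LP}
\bra xL\ket y=\Psi(x)P(x,y)/\Psi(y)\qquad(x,y\in\supp\pi).
\end{equation}

For the second kind, partition the qubits into $R\le n$ blocks $B_1,\dots,B_R$, each of size at most $b=\lceil n/R\rceil$. Set
\[
\beta=\frac{\epsilon}{(100R)^2},\qquad M_0=\lceil C/\beta\rceil,\qquad t=\lceil\tau(n+3)\rceil .
\]
Let $D$ be the diagonal operator with $D(x)=2^{n/2}\Psi(x)$ if $\pi(x)\le C2^{-n}$, and $D(x)=0$ otherwise. Put $f=|D|^2$, so that $0\le f\le C$ for every target. Let $f_j(x)$ be the average of $f$ over the strings that agree with $x$ outside $B_j$. Define
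\begin{equation}\label{eq:defs}
u_j=\frac1C\sum_{i=0}^{M_0-1}\Big(1-\frac{f_j}C\Big)^i,\qquad
\Pi_j=u_jD\big(\proj{+}^{\otimes B_j}\otimes I\big)D^\dagger,\qquad
W=\Pi_R\cdots\Pi_1L^t .
\end{equation}
Here $u_j$ is a diagonal operator that acts only outside $B_j$. It is a bounded substitute for $1/f_j$. Thus $\Pi_j$ approximately projects block $j$ onto its conditional target state, given the bits outside the block.

\medskip\hrule\smallskip
\noindent\textbf{Protocol 1. Certification with a built-in applicability check}
\smallskip\hrule\smallskip
\noindent\textbf{Inputs:} Copies of $\rho$, query access to $\Psi$, and parameters $C,\tau,k,\epsilon,R$.

\noindent\textbf{Output:} \textsc{Accept} or \textsc{Reject}.

\noindent\textbf{Procedure:}
\begin{enumerate}
\item \textbf{Check phase (queries only)}
\begin{enumerate}
\item Estimate $2^{-n}\sum_xf(x)$ to within $\beta$. Require an estimate of at least $1-\beta$.
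\item Estimate $\Tr(W^\dagger W)$ to within $0.01$. Require an estimate of at most $1.02$.
\end{enumerate}
\item \textbf{Measurement phase}
\begin{enumerate}
\item Estimate $\Tr(\rho L)$ to within $\beta/t$. Require an estimate of at least $1-2\beta/t$.
\item Estimate each $\Tr(\rho\Pi_j)$ to within $2\beta$. Require estimates of at least $1-6\beta$.
\end{enumerate}
\item \textbf{Decision.} Accept if every requirement is met.
\end{enumerate}
\hrule\medskip

\paragraph{Analysis.}
The quantity in step 1(b) is the sum of the squared singular values of $W$. One of them is close to one, because $W$ nearly fixes $\ket\psi$. Passing the check therefore shows that all the others are small. Step 2 shows that $W$ nearly fixes $\rho$ as well, which forces high fidelity.

The blocks make this trace accessible. They correspond to one sweep of a block Gibbs sampler, after which no string has probability above $M_0^R2^{-n}$. Hence $e^{\mathcal O(Rh)}$ samples estimate the trace. Traces were previously used to bound the gaps of Gibbs samplers by Qin, Hobert, and Khare~\cite{QHK}. The price is that each block must be tested on the quantum state, which costs $e^{\mathcal O(h+\sqrt{nh/R})}$. The two costs balance at $R\approx(n/h)^{1/3}$.

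\subsection{Targets That Hide Their Connectivity}
The first half of the lower bound is classical.

\begin{prop}[Hard Targets]\label{prop:hard}
There is an absolute constant $a_0$ such that the following holds for large $n$. Suppose
\[
a_0\ln n\le h\le m\le n/144,\qquad 2\le k+1\le\frac h{111}\sqrt{\frac nm}.
\]
Then there are two ensembles of $e^h$-flat distributions. Every distribution in the first has $\tau_1\le n^{a_0}$, and every distribution in the second is $k$-split. Any algorithm making at most $e^{m/1000}$ queries to $\pi$ distinguishes them with advantage $o(1)$.
\end{prop}

The proof, in Appendix~\ref{app:hard}, places $e^m$ Hamming balls at random and joins some pairs by tunnels. The open tunnels form either an expander or a graph with two disconnected halves. Walls of width $k$ between unrelated tunnels cost only a factor $e^{\mathcal O(k\sqrt{m/n})}$ in density. Choosing $k=\Theta(m)$ gives $m=\Theta(n^{1/3}h^{2/3})$.

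\subsection{Replacing Measurements by Queries}
The second half shows that measurements cannot cross such a wall once the amplitudes carry random signs. For $\sigma:\{0,1\}^n\to\{\pm1\}$, put $\ket{\psi_{\pi,\sigma}}=\sum_x\sigma(x)\sqrt{\pi(x)}\ket x$.

\begin{prop}[Classical Simulation]\label{prop:sim}
For every protocol of cost $T$ and every $C\ge1$, there is a classical algorithm making $\mathcal O(T^{19}C^3)$ queries to $\pi$ with the following property. Let $\pi$ be $C$-flat and let $\chi$ be $k$-consistent. Run the protocol with target $\ket{\psi_{\pi,\sigma}}$ and laboratory state $\chi\ket{\psi_{\pi,\sigma}}$, where $\sigma$ is drawn once, uniformly at random. Then the acceptance probabilities of the protocol and the algorithm differ by at most
\[
\tfrac1{10}+\mathcal O(T^{19}C^32^{-k}).
\]
\end{prop}

The algorithm is not given $\chi$. Appendix~\ref{app:sim} proves the proposition. The main difficulty is that all copies share the same signs, and that the verifier may delay its queries. Appendix~\ref{app:rest} then derives Theorems~\ref{thm:lower} to~\ref{thm:all}.

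\section{Discussion}\label{sec:discussion}
A proof of rapid mixing for a family of targets has a measurable value: it reduces the worst-case cost of sound certification from stretched exponential to polynomial. When no such proof is available, checking the chain and then running the shadow overlap is far from optimal. That check alone costs $2^{\Theta(n)}$ for constant $k$. Protocol 1 saves by measuring additional observables whose joint soundness is easier to check.

Moderate entangling power does not remove the obstruction. The proof of Proposition~\ref{prop:sim} uses the single-qubit restriction only in Equation~\eqref{eq:product}. If each copy is measured in disjoint groups of at most $g$ qubits, the factor $2^{-k}$ becomes $2^{-k/g}$. Taking $h=a\ln n$ and $m=(nh^2/g^2)^{1/3}$ then gives a stretched-exponential lower bound whenever $g\le n^{1/2-\Omega(1)}$.

The lower bounds concern black-box access to amplitudes. We do not show that the hard targets have small circuits, and a verifier that inspects such a circuit might do better. We also require $C\ge n^a$, so the optimal cost for smaller $C$ remains open. Finally, the constants in Protocol 1 are not optimized, and its purpose here is to establish the exponent.

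\begin{appendices}

\section{Soundness and Sample Complexity}\label{app:upper}
\subsection{Estimating the Block Observables}
Write $X_A=\prod_{i\in A}X_i$. The next lemma uses Carleman's method of recovering an analytic function from a boundary arc. Related arguments appear in population recovery~\cite{DOS,PSW}. Moving the phases of a target into a diagonal operator is also used for fidelity estimation in~\cite{Park}.

\begin{lemma}\label{lem:plus}
For $b,\ell\ge1$ there is an operator $Y_\ell=\sum_{A\subseteq[b]}c(A)X_A$ with
\[
\big\|Y_\ell-\proj+^{\otimes b}\big\|\le e^{-\ell},\qquad \Gamma:=\sum_A|c(A)|2^{|A|}\le e^{5\sqrt{b\ell}}.
\]
\end{lemma}
\begin{proof}
Let $\alpha=\min\{1,\sqrt{\ell/b}\}$, and let $\mathcal I$ be the arc centered at $\theta=0$ that covers a fraction $\alpha$ of the unit circle. Write $\E_\theta$ for the uniform average over the circle. The function $v=\ell(\mathbf 1_{\mathcal I}/\alpha-1)$ has mean zero. Hence the outer function
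\[
g(z)=\exp\E_\theta\Big[\frac{e^{i\theta}+z}{e^{i\theta}-z}\,v(\theta)\Big]
\]
is bounded and analytic in the unit disc, has $g(0)=1$, and has boundary modulus $e^{v}$ almost everywhere.

The operator $\hat N=\sum_i(I-X_i)/2$ has nonnegative integer eigenvalues, and its kernel is spanned by $\ket+^{\otimes b}$. The mean value property gives $\proj+^{\otimes b}=\E_\theta[g(e^{i\theta})e^{i\theta\hat N}]$. Let $Y_\ell$ be the part of this average over $\mathcal I$. The omitted part has norm at most $e^{-\ell}$.

Up to a phase, $e^{i\theta\hat N}=\prod_i(\cos\frac\theta2-i\sin\frac\theta2\,X_i)$. Its weighted coefficient sum is at most $(1+|\theta|)^b$, which is at most $e^{4\alpha b}$ on $\mathcal I$. Thus $\Gamma\le\exp(\ell/\alpha-\ell+4\alpha b)\le e^{5\sqrt{b\ell}}$.
\end{proof}

\begin{lemma}\label{lem:measure}
If $Y_\ell$ acts on a block of qubits and $D_1,D_2$ are diagonal, then $\Tr(\rho D_1Y_\ell D_2)$ has an unbiased estimator of modulus at most $\Gamma\|D_1\|\|D_2\|$. It uses one Pauli measurement that does not depend on $D_1,D_2$, and one entry of each.
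\end{lemma}
\begin{proof}
Draw $A$ with probability $|c(A)|2^{|A|}/\Gamma$. Measure the qubits outside $A$ in $Z$. Measure each $i\in A$ in $X$ or $Y$, chosen uniformly, with outcome $o_i\in\{\pm1\}$. Extend the $Z$ outcomes to a string $x$ using uniform bits on $A$.

Put $\zeta_i=o_i$ after an $X$ measurement and $\zeta_i=-\mathrm i(-1)^{x_i}o_i$ after a $Y$ measurement. Since $\ket{1-x_i}\bra{x_i}=(X-\mathrm i(-1)^{x_i}Y)/2$, the variable $2^{|A|}D_1(x\oplus A)D_2(x)\prod_i\zeta_i$ has mean $\Tr(\rho D_1X_AD_2)$ given $A$. Output
\[
\Gamma\,\frac{c(A)}{|c(A)|}\,D_1(x\oplus A)D_2(x)\prod_{i\in A}\zeta_i.\qedhere
\]
\end{proof}

We do not need to compute $u_j(x)$ exactly. Consider the following \emph{block sampler} started at $x$. It resamples $B_j$ uniformly, accepts the resulting string $y$ with probability $f(y)/C$, and gives up after $M_0$ trials. The number $N_j\le M_0$ of trials it uses has mean $Cu_j(x)$.

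Apply Lemma~\ref{lem:measure} with $D_1=u_jD$, $D_2=D^\dagger$, and $\ell=\ln(M_0/\beta)$. Replace the required entry of $u_j$ by $N_j/C$ and take the real part. Because $\|u_j\|\|D\|^2\le M_0$, this estimates $\Tr(\rho\Pi_j)$ with bias at most $\beta$ and modulus at most $M_0\Gamma$. It uses at most $M_0+2$ queries.

To estimate $\Tr(\rho L)$, draw $S$, measure its qubits in random Pauli bases with outcome states $\ket{s_i}$, and measure the rest in $Z$ with outcome $z$. Output the trace of $\bigotimes_{i\in S}(3\proj{s_i}-I)$ against the block of $L_S$ indexed by $z$, as in~\cite{HPS}. This estimator is unbiased, has modulus at most $3^k$, and uses at most $2^k$ queries.

\subsection{Estimating the Trace}
\begin{lemma}\label{lem:trace}
For every target, $\Tr(W^\dagger W)$ has an unbiased estimator with values in $[0,M_0^R]$ that makes $\mathcal O(RM_0+t)$ queries to $\pi$.
\end{lemma}
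\begin{proof}
Let $K_j$ be the substochastic kernel of the block sampler, declared to fail if started where $f=0$. If $f(x)>0$ and $y$ agrees with $x$ outside $B_j$, then $K_j(x,y)=2^{-|B_j|}f(y)u_j(y)$. All other entries vanish.

The operator $\Pi_j$ vanishes off $\supp\pi$, and on the support $\bra x\Pi_j\ket y=\Psi(x)K_j(x,y)/\Psi(y)$. This is the same similarity as in~\eqref{eq:LP}. Therefore
\[
\Tr(W^\dagger W)=\sum_{x,y}(K_1\cdots K_R)(x,y)\,K'(y,x),\qquad K'=K_R\cdots K_1P^{2t}.
\]
Only one path contributes to $(K_1\cdots K_R)(x,y)$. Its $j$th point $w_j$ agrees with $y$ on the first $j$ blocks and with $x$ on the others. Thus
\[
(K_1\cdots K_R)(x,y)=2^{-n}\,\mathbf 1[f(x)>0]\prod_{j=1}^Rf(w_j)u_j(w_j).
\]
Draw $y$ uniformly and run $K'$ from $y$. Output zero if the run fails. If it ends at $x$, output $\mathbf 1[f(x)>0]\prod_j\big(f(w_j)N_j/C\big)$, where the $N_j$ come from independent block samplers started at the $w_j$. Each factor lies in $[0,M_0]$.
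\end{proof}

\subsection{Soundness, Completeness, and Cost}
Put $\ket{\psi'}=D\ket+^{\otimes n}$, so that $\|\psi-\psi'\|^2=1-2^{-n}\sum_xf(x)$. Fix the bits outside $B_j$. On this slice, $\Pi_j$ equals $1-(1-f_j/C)^{M_0}$ times the projector onto the restriction of $\ket{\psi'}$. Consequently
\begin{equation}\label{eq:block}
0\preceq\Pi_j\preceq I,\qquad
\bra{\psi'}(I-\Pi_j)\ket{\psi'}=\E_x\big[f_j(1-f_j/C)^{M_0}\big]\le C/M_0\le\beta,
\end{equation}
where $x$ is uniform.

\begin{lemma}\label{lem:sound}
For any target, suppose that $\|\psi-\psi'\|^2\le2\beta$, $\Tr(W^\dagger W)\le1.03$, $\Tr(\rho L)\ge1-3\beta/t$, and $\Tr(\rho\Pi_j)\ge1-8\beta$ for all $j$. Then $F>1-\epsilon$.
\end{lemma}
\begin{proof}
All factors of $W$ are contractions. Telescoping gives, for any vector $v$,
\[
\|(I-W)v\|\le\|(I-L^t)v\|+\sum_j\|(I-\Pi_j)v\|.
\]
Moreover, $(I-L^t)^2\preceq t(I-L)$ and $(I-\Pi_j)^2\preceq I-\Pi_j$. By~\eqref{eq:block}, $\|(I-\Pi_j)\psi\|\le\sqrt\beta+\sqrt{2\beta}$. Hence $\|(I-W)\psi\|\le3R\sqrt\beta\le0.03$, and
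\[
\|W(I-\proj\psi)\|^2\le\Tr(W^\dagger W)-\|W\psi\|^2\le1.03-0.97^2<\tfrac14.
\]
Let $v$ purify $\rho$. The hypotheses give $\|(I-W)v\|\le\sqrt{3\beta}+R\sqrt{8\beta}\le5R\sqrt\beta$. The vector $v_\perp=(I-\proj\psi)v$ has squared norm $1-F$, and
\[
\tfrac12\|v_\perp\|\le\|(I-W)v_\perp\|\le\|(I-W)v\|+\|(I-W)\psi\|\le8R\sqrt\beta=0.08\sqrt\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Average enough samples that all estimates in Protocol 1 have the stated accuracy with probability at least $2/3$. The ranges of the estimators are valid for every target. On this event, acceptance implies the hypotheses of Lemma~\ref{lem:sound}. This proves soundness.

Now suppose that the target is $C$-flat, $\tau_k\le\tau$, and $F\ge1-\beta/t$. Then $\psi'=\psi$, so step 1(a) passes. By~\eqref{eq:LP},
\begin{equation}\label{eq:complete}
\Tr(W^\dagger W)\le\Tr L^{2t}\le1+2^ne^{-2t/\tau}<1.01,
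\end{equation}
so step 1(b) passes. Step 2(a) passes because $\Tr(\rho L)\ge F$. Step 2(b) passes because
\[
\Tr(\rho(I-\Pi_j))\le2\bra\psi(I-\Pi_j)\ket\psi+2(1-F)\le4\beta.
\]

Both $\ln M_0$ and $\ell$ are $\mathcal O(h)$. By Hoeffding's inequality, the check phase costs $\tau e^{\mathcal O(Rh)}$, step 2(a) costs $\tau^2e^{\mathcal O(k+h)}$, and step 2(b) costs $e^{\mathcal O(h+\sqrt{bh})}$. Taking $R=\lceil(n/h)^{1/3}\rceil$ gives the stated cost, and $\beta/t=\Omega(\epsilon/(\tau n^2))$.
\end{proof}

\section{Constructing the Hard Targets}\label{app:hard}
This appendix proves Proposition~\ref{prop:hard}. The exponents hidden in $n^{\mathcal O(1)}$ do not depend on $a_0$, which is chosen last. ``With high probability'' means with probability $1-o(1)$, uniformly in the parameters.

\subsection{Expansion, Pruning, and Gluing}
A graph has \emph{expansion} $\phi$ if every set $S$ of at most half its vertices has at least $\phi|S|$ outgoing edges. Subsets of $\{0,1\}^n$ carry the induced hypercube graph. We use two published results.
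\begin{itemize}
\item Morris and Sinclair~\cite{MS}: the lazy single-flip walk on the solutions of a $0$--$1$ knapsack inequality mixes in time $n^{\mathcal O(1)}$. In particular, Hamming balls have expansion $n^{-\mathcal O(1)}$.
\item Karger~\cite{Karger}: let a graph on $M$ vertices have minimum cut $\kappa$, and keep each edge independently with probability $p$. If $p\kappa$ exceeds a sufficiently large constant times $\ln M$, then with probability $1-\mathcal O(1/M)$ every cut keeps at least half its expected number of edges.
\end{itemize}
The next lemma is a simple form of expander pruning; see~\cite{SW}.

\begin{lemma}[Pruning]\label{lem:prune}
Delete $z\le\phi|V|/10$ edges from a graph on $V$ with expansion $\phi$. Then one can remove at most $2z/\phi$ vertices so that the remaining graph has expansion $\phi/4$.
\end{lemma}
\begin{proof}
After the deletion, let $Q$ be a largest set of at most $|V|/2$ vertices with at most $\phi|Q|/4$ outgoing edges. The empty set qualifies. Since $\phi|Q|-z\le\phi|Q|/4$, we have $|Q|\le4z/(3\phi)\le2|V|/15$. Remove $Q$.

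Suppose that a nonempty set $S$, of at most half the remaining vertices, has fewer than $\phi|S|/4$ edges to $S'=V\setminus(Q\cup S)$. Then $Q\cup S$ has at most $\phi|Q\cup S|/4\le\phi|V|/4$ outgoing edges. Maximality of $Q$ gives $|S'|<|V|/2$, while $|S'|\ge13|V|/30$. The same cut therefore has at least $\phi|S'|-z\ge\phi|V|/3$ edges, a contradiction.
\end{proof}

\begin{lemma}[Gluing]\label{lem:glue}
Let $\phi\le1\le\Delta$. Let $V_i$, $i\in I$, be vertex sets of size at most $s$ in a graph, each inducing expansion $\phi$, with no vertex in more than $\Delta$ of them. Suppose that $I$ carries a graph of expansion $\phi$ and maximum degree at most $\Delta$, and that $|V_i\cap V_j|\ge s/\Delta$ for adjacent $i,j$. Then $\bigcup_iV_i$ has expansion $\phi^2/(2\Delta^3)$.
\end{lemma}
\begin{proof}
Take a cut $(S,\bar S)$ of the union with $z$ crossing edges. Label each $i$ by a side containing at least half of $V_i$, and let $s_i$ count the points of $V_i$ on the other side. Then $\sum_is_i\le\Delta z/\phi$.

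By symmetry, assume that the set $I'$ of indices labeled $S$ has size at most $|I|/2$. Adjacent indices with different labels satisfy $s_i+s_j\ge s/\Delta$. Summing over such pairs gives $\phi|I'|s/\Delta\le\Delta\sum_is_i$. Therefore
\[
|S|\le s|I'|+\sum_is_i\le(\Delta^2/\phi+1)\Delta z/\phi\le2\Delta^3z/\phi^2.\qedhere
\]
\end{proof}

\subsection{The Host Graph}
Set
\[
M=\lceil e^m\rceil,\qquad d=n^4,\qquad p=n^{-2},\qquad J=\lfloor m/(15\ln n)\rfloor .
\]
Let $H_0$ be a random graph on $M$ vertices with edge probability $d/M$. With high probability it has the following properties.
\begin{enumerate}
\item[(H1)] Its degrees are at most $2d$, and it has expansion $d/4$.
\item[(H2)] It has at most $\sqrt M$ cycles of length at most $J$.
\item[(H3)] Every set of $s\le\sqrt M$ vertices spans at most $(1+1/J)s$ edges.
\end{enumerate}
For (H1), Chernoff's bound gives failure probability at most $e^{-d/3}$ for a degree, and at most $e^{-ds/16}$ for a set of size $s\le M/2$. A union bound applies because $\ln M\le n$. For (H2), the expected number of such cycles is at most $2d^J\le2M^{4/15}$. For (H3), the failure probability at size $s$ is at most
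\[
\Big(\frac{eM}s\Big)^s\Big(\frac{esd}{2M}\Big)^{(1+1/J)s}\le\big(4d\,M^{-1/(3J)}\big)^s\le(4/n)^s,
\]
where we used $esd/(2M)\le M^{-1/3}$. Fix such a graph $H_0$.

\subsection{Balls and Tunnels}
Let $\mu(r)$ be the fraction of the cube in a ball of radius $r$. We need the standard entropy estimate
\begin{equation}\label{eq:binom}
2^{-n}\binom ns\ge\frac1{n+1}\exp\big(-4(s-n/2)^2/n\big).
\end{equation}
Let $r'$ be the least radius with $M\mu(r')>e^{-h/3}$, and put $r=r'-k-1$. Since $\mu(r')\ge e^{-2m}$, Hoeffding's inequality gives $r'\ge n/2-\sqrt{nm}$.

Put $w=\lceil\sqrt{nm}\rceil\ge k+1$. Then $r'-w\ge n/2-3\sqrt{nm}\ge n/4$, and~\eqref{eq:binom} gives $\mu(r'-w)\ge e^{-37m}$. The binomial distribution function is log-concave, so
\[
\ln\frac{\mu(r')}{\mu(r)}\le\frac{k+1}w\ln\frac{\mu(r')}{\mu(r'-w)}\le37(k+1)\sqrt{m/n}\le h/3.
\]
Thus
\begin{equation}\label{eq:radius}
M\mu(r+k)\le e^{-h/3},\qquad M\mu(r)\ge e^{-2h/3}.
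\end{equation}
Write $B=2^n\mu(r)$ for the size of a ball of radius $r$.

Give the vertices of $H_0$ independent uniform centers $c_v\in\{0,1\}^n$. Orient each edge $e=uv$ arbitrarily. For $0\le i\le n$, form the string whose first $i$ bits come from $c_v$ and whose other bits come from $c_u$. The \emph{tunnel} $V_e$ is the union of the radius-$r$ balls around these $n+1$ strings. Consecutive balls share a ball of radius $r-1$, and hence at least $B/(n+1)$ points. Lemma~\ref{lem:glue}, with a path as index graph, shows that every tunnel has expansion $\phi_0=n^{-\mathcal O(1)}$.

Call a point of $V_e$ \emph{exposed} if it is within distance $k$ of a tunnel $V_{e'}$, where $e'$ shares no endpoint with $e$. Given the centers of the endpoints of $e$, each ball of such a tunnel has a uniform center. By~\eqref{eq:radius}, a given point is exposed with probability at most $dM(n+1)\mu(r+k)\le n^6e^{-h/3}$. This is at most $\nu^2$, where $\nu=e^{-h/8}$. Call $e$ \emph{bad} if more than a fraction $\nu$ of $V_e$ is exposed. By Markov's inequality, we can fix the centers so that at most a fraction $\nu$ of the edges are bad.

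We now prune twice. First, delete from $H_0$ the bad edges and one edge of each cycle of length at most $J$. This deletes at most $\nu dM+\sqrt M$ edges. Lemma~\ref{lem:prune} leaves a graph $H$ with at least $M/2$ vertices, expansion $d/16$, and no cycle of length at most $J$. It still satisfies (H3).

Second, for each edge $e$ of $H$, delete all hypercube edges of $V_e$ at exposed points and apply Lemma~\ref{lem:prune}. The resulting set $V'_e$ has expansion $\phi_0/4$. It contains no exposed point, since those points were isolated. It omits at most $2n\nu|V_e|/\phi_0\le B/4$ points of $V_e$. These sets have the following properties.
\begin{enumerate}
\item[(T1)] If $e,e'$ share an endpoint, then $|V'_e\cap V'_{e'}|\ge B/2$.
\item[(T2)] Otherwise, the distance between $V'_e$ and $V'_{e'}$ exceeds $k$.
\item[(T3)] For each $x$, the edges $e$ with $x\in V'_e$ form a star with at most $2d$ edges.
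\end{enumerate}
Property (T3) follows from (T2) because $H$ has no triangles. Everything constructed so far is fixed and may be known to the algorithm.

\subsection{The Two Ensembles}
We choose a random set $G$ of \emph{open} edges of $H$ in one of two ways.
\begin{itemize}
\item \textbf{Connected model}: Open each edge independently with probability $p$.
\item \textbf{Split model}: Give the vertices independent uniform colors $\chi_v\in\{\pm1\}$. Open each monochromatic edge independently with probability $2p$, and open no other edge.
\end{itemize}
Let $\Omega=\bigcup_{e\in G}V'_e$.

In the connected model, Karger's theorem shows that $G$ has expansion $pd/32$ with high probability. Its line graph is a union of cliques indexed by the vertices of $G$, so it has expansion $n^{-\mathcal O(1)}$ by Lemma~\ref{lem:glue}. Apply the lemma again to the sets $V'_e$, indexed by this line graph. By (T1) and (T3), the set $\Omega$ has expansion $n^{-\mathcal O(1)}$.

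In the split model, let $\chi(x)$ be the color of any open edge $e$ with $x\in V'_e$, and put $\chi=1$ off $\Omega$. By (T2), this is well defined, and it agrees on points of $\Omega$ within distance $k$.

The uniform distribution on $\Omega$ would reveal $|\Omega|$ to a single query, so we normalize differently. In both models, the edges of a star are open independently with probability $p$. By (T3), the mean $Z_0=\E|\Omega|$ is therefore the same in both. The graph $H$ has at least $Md/64$ edges, so its pruned tunnels cover at least $MB/256$ points. Hence $Z_0\ge MB/n^3$.

Each model is determined by at most $(d+1)M$ independent colors and coins. Changing one of them changes $|\Omega|$ by at most $n^{\mathcal O(1)}B$. In the split model, the same holds for $\sum_{x\in\Omega}\chi(x)$, which has mean zero. The Efron--Stein inequality bounds both variances by $n^{\mathcal O(1)}MB^2$. With high probability, therefore,
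\begin{equation}\label{eq:conc}
\big||\Omega|-Z_0\big|\le M^{-1/3}Z_0,\qquad\text{and in the split model}\quad\Big|\sum_{x\in\Omega}\chi(x)\Big|\le M^{-1/3}Z_0 .
\end{equation}
Condition on these events, and in the connected model also on expansion. This changes each model by $o(1)$ in total variation. Put $Z=\lceil(1+M^{-1/3})Z_0\rceil$. Choose a uniformly random subset $\Omega^*\subseteq\Omega$ of size $Z-|\Omega|\le4M^{-1/3}|\Omega|$, and define
\[
\pi=(\mathbf 1_\Omega+\mathbf 1_{\Omega^*})/Z.
\]

By~\eqref{eq:radius}, $2^n\pi\le2n^3e^{2h/3}\le e^h$. In the connected model, $\pi$ is uniform on $\Omega$ up to a factor of two, and the chain crosses each hypercube edge of $\Omega$ with probability at least $1/(3n)$. Cheeger's inequality gives $\tau_1\le n^{\mathcal O(1)}$. In the split model, \eqref{eq:conc} gives $\sum_x\pi(x)\chi(x)=o(1)$, so $\pi$ is $k$-split.

\subsection{Indistinguishability}
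Take an algorithm with at most $e^{m/1000}$ queries, and run it with the oracle $\mathbf 1_\Omega/Z$. Given $\Omega$, this run is independent of $\Omega^*$. It queries a point of $\Omega^*$ with probability at most $4e^{m/1000}M^{-1/3}=o(1)$, and otherwise it agrees with the run on $\pi$. By (T3), each query to $\mathbf 1_\Omega$ can be answered by inspecting at most $2d$ edges.

Put $j=\lfloor J/4\rfloor$. For large $a_0$ we have $j\ge12$ and $2de^{m/1000}\le n^{j/4}$. The following lemma therefore completes the proof of Proposition~\ref{prop:hard}. Its closure step resembles the construction of consistent local distributions in~\cite{BGMT}.

\begin{lemma}
An algorithm that adaptively inspects $q\le n^{j/4}$ edges of $H$ distinguishes the two unconditioned models with advantage $o(1)$.
\end{lemma}
\begin{proof}
An \emph{ear} of a vertex set $U$ is a path, possibly closed, whose ends lie in $U$ and whose interior is nonempty and disjoint from $U$. Call $U$ \emph{closed} if all its ears have length greater than $j$. We maintain a closed set $U$, initially empty, and reveal the state of every edge inside it. When the algorithm inspects an edge, we add its endpoints to $U$. We then add short ears until $U$ is closed again. These additions depend on $H$ but not on which edges are open.

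An inspection adds at most two vertices. An ear adds fewer than $j$ vertices and raises the number of spanned edges minus the number of vertices by at least one. If $4q+1$ ears were ever added, then at that moment $|U|\le2q+(4q+1)j\le\sqrt M$, and $U$ would span at least $|U|+2q+1$ edges. This contradicts (H3). Hence $|U|\le qn\le n^{j/3}$ throughout.

Consider one step, from $U$ to $U'$, and let $E'$ be the set of newly revealed edges. In the connected model their states are independent. In the split model, condition also on the colors in $U$; the other colors remain independent and uniform. Put $\xi_e=1$ for an open edge and $\xi_e=-p/(1-p)$ for a closed one. The likelihood ratio of the new states is
\[
\E_{\chi\text{ outside }U}\prod_{uv\in E'}(1+\xi_{uv}\chi_u\chi_v)=\sum_S\pm\prod_{e\in S}\xi_e .
\]
The sum is over the sets $S\subseteq E'$ with even degree at every vertex outside $U$. In the connected model, the $\xi_e$ have mean zero and variance $p'=p/(1-p)\le2/n^2$. The chi-square divergence is therefore $\sum_{S\neq\emptyset}(p')^{|S|}$.

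Each such $S$ is an edge-disjoint union of ears of $U$ and cycles outside $U$. All of these have length greater than $j$. Since $H$ has no cycle of length at most $2j$, a path or cycle of length $l>j$ is determined by its vertices at positions $0,j,2j,\dots$ and $l$. Thus at most $|U'|^{3l/j}\le n^l$ of them lie in $U'$. The divergence is at most
\[
\exp\Big(\sum_{l>j}(np')^l\Big)-1\le(2/n)^j .
\]
Each step therefore contributes at most $(2/n)^{j/2}$ in total variation, also after averaging over the colors in $U$. The total over $q$ steps is at most $(4/n)^{j/4}=o(1)$.
\end{proof}

\section{Simulating Single-Qubit Measurements}\label{app:sim}
This appendix proves Proposition~\ref{prop:sim}. Fix $\pi$, $\chi$, and the private randomness of the protocol. Divide the run into at most $T$ rounds, one per copy, assigning every query to a round. We write sums over outcomes; for continuous measurements they are integrals.

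Append to each round a $Z$ measurement of every qubit, whose outcome the protocol ignores. The transcript of a round then determines an unnormalized product vector $\ket s=\sum_xs_x\ket x$. If the transcript is consistent with the oracle, its probability on input $\ket v$ is $|\langle s\vert v\rangle|^2$. For each fixed oracle and history, the consistent transcripts satisfy $\sum\proj s=I$.

\subsection{Refreshing the Signs}
Set
\[
\delta=\frac1{100T},\qquad\eta=\frac1{10^4T^3},\qquad\theta=\frac{\eta^2\delta^2}C,\qquad\lambda=T+\frac T\theta=\mathcal O(T^9C).
\]
In the \emph{refreshed experiment}, we maintain a set $\Lambda$ of strings whose signs are fixed. After each round we add to $\Lambda$ the queried strings and all $x$ with $|s_x|^2\ge\theta\|s\|^2$. We then redraw every sign outside $\Lambda$ uniformly, both in the oracle and in future copies. Always $|\Lambda|\le\lambda$. This is similar in spirit to presampling of random oracles~\cite{Unruh}.

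Put $g_x=\bar s_x\chi(x)\sqrt{\pi(x)}$. Consider a transcript of one round together with the $z$ newly fixed signs. Given the past, it has probability $2^{-z}w$, where
\begin{equation}\label{eq:round}
w=|g_\Lambda|^2+\sum_{x\notin\Lambda}|g_x|^2,\qquad g_\Lambda=\sum_{x\in\Lambda}g_x\sigma(x),
\end{equation}
and $\Lambda$ is the updated set. Taking the trace of $\sum\proj s=I$ and averaging over the signs gives
\begin{equation}\label{eq:total}
\sum2^{-z}\,2^{-n}\|s\|^2=1,
\end{equation}
where the sum is over transcripts and newly fixed signs.

\begin{lemma}\label{lem:refresh}
The acceptance probabilities in the original and refreshed experiments differ by at most $0.05$.
\end{lemma}
\begin{proof}
Let hybrid $i$ refresh after each of the first $i$ rounds and never afterwards. Hybrids $i-1$ and $i$ agree through round $i$. Condition on the history up to that point, including the signs in the updated $\Lambda$. The other signs are uniform in hybrid $i$. In hybrid $i-1$, their density relative to uniform is
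\[
\Big|g_\Lambda+\sum_{x\notin\Lambda}g_x\sigma(x)\Big|^2\Big/w .
\]
By~\eqref{eq:total}, we have $w\ge\delta2^{-n}\|s\|^2$ except with probability $\delta$. Assume this bound. Add $\delta w$ to the numerator of the density and renormalize, which changes the law by at most $\delta$.

Reveal the signs of this modified law in a fixed order. If $y$ is the partial sum before $x$, including $g_\Lambda$, then the conditional mean of $\sigma(x)$ is
\[
\kappa_x=\frac{2\operatorname{Re}(\bar yg_x)}{|y|^2+\sum_{x'\ge x,\,x'\notin\Lambda}|g_{x'}|^2+\delta w}.
\]
Since $x\notin\Lambda$, we have $|g_x|^2\le\theta C2^{-n}\|s\|^2$. Hence
\[
|\kappa_x|\le\frac{|g_x|}{\sqrt{\delta w}}\le\frac{\sqrt{\theta C}}\delta=\eta .
\]
This gives a coupling of uniform signs $\sigma$ with signs $\sigma'$ from the modified law. Mark each $x\notin\Lambda$ independently with probability $\eta$. At an unmarked point put $\sigma'(x)=\sigma(x)$. At a marked point draw $\sigma'(x)$ with mean $\kappa_x/\eta$, computed from the earlier values of $\sigma'$. The marked set is independent of $\sigma$.

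The two laboratory vectors have expected squared distance at most $4\eta$. Replacing $\sigma'$ by $\sigma$ in all remaining copies therefore changes the acceptance probability by at most $2\sqrt{T\eta}$. Replacing it in the oracle as well matters only if a marked point is queried. The run that uses $\sigma$ throughout is independent of the marks, so this has probability at most $T\eta$. Summing over the hybrids gives $T(2\delta+2\sqrt{T\eta}+T\eta)<0.05$.
\end{proof}

\subsection{Removing the Relative Sign}
For a one-qubit vector $(\alpha_0,\alpha_1)$ we have $|\alpha_0\alpha_1|\le(|\alpha_0|^2+|\alpha_1|^2)/2$. Thus every product vector satisfies
\begin{equation}\label{eq:product}
|s_xs_y|\le2^{-d(x,y)}\|s\|^2 .
\end{equation}
In~\eqref{eq:round}, the function $\chi$ affects only the cross terms of $|g_\Lambda|^2$ with $x,y\in\supp\pi$ and $\chi(x)\neq\chi(y)$. These pairs have $d(x,y)>k$. Replacing $\chi$ by $1$ therefore changes $w$ by at most $2\lambda^2C2^{-k}2^{-n}\|s\|^2$. By~\eqref{eq:total}, the whole refreshed experiment changes by at most
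\[
T\lambda^2C2^{-k}=\mathcal O(T^{19}C^32^{-k})
\]
in total variation.

\subsection{Sampling a Round}
It remains to simulate the refreshed experiment with $\chi=1$. Given the past, the classical algorithm repeats the following trial.
\begin{enumerate}
\item Simulate the next round on a maximally mixed input. Answer queries using $\pi$, the fixed signs, and fresh uniform signs. Update $\Lambda$, draw its remaining new signs, and query $\pi$ on it.
\item Draw $y$ with probability $|s_y|^2/\|s\|^2$, query $\pi(y)$, and compute
\[
\omega=2^n\Big(\frac{|g_\Lambda|^2}{\|s\|^2}+\pi(y)\mathbf 1[y\notin\Lambda]\Big).
\]
\item Keep the trial with probability $\omega/(C(\lambda+1))$. Otherwise discard its transcript and new signs.
\end{enumerate}
Cauchy--Schwarz gives $\omega\le C(\lambda+1)$, so the last step is well defined. A transcript with its new signs is proposed with probability $2^{-z}2^{-n}\|s\|^2$, and $\E_y\omega=2^nw/\|s\|^2$. The retained trial therefore has exactly the law~\eqref{eq:round}.

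Each trial is kept with probability $1/(C(\lambda+1))$ and makes at most $\lambda+1$ queries. The expected total is at most $TC(\lambda+1)^2=\mathcal O(T^{19}C^3)$. Stopping at one hundred times this number adds error at most $0.01$. Together with the previous two subsections, this proves Proposition~\ref{prop:sim}.

\section{Matching Bounds}\label{app:rest}
Take $a\ge a_0$, and let $c_0>0$ be a sufficiently small constant. In the lower bounds we put $h=\min\{\ln C,c_0n\}=\Theta(\ln C)$. Every $e^h$-flat target is then $C$-flat, and we apply Proposition~\ref{prop:sim} with $e^h$ in place of $C$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=n^{1/3}h^{2/3}$ and $k=\lfloor m/111\rfloor-1$. Then $h\sqrt{n/m}=m$, $h\le c_0^{1/3}m$, and $m\le c_0^{2/3}n$, so Proposition~\ref{prop:hard} applies.

Suppose that a protocol has cost $T\le e^{c_0m}$. For small $c_0$, its simulation makes $\mathcal O(T^{19}e^{3h})\le e^{m/1000}$ queries and has error at most $1/10+o(1)$.

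Flatness and $\tau_1$ do not depend on the signs of the amplitudes. On the first ensemble, use $\chi=1$. Completeness shows that the simulation accepts with probability at least $2/3-1/10-o(1)$. On the second ensemble, use the $\chi$ that splits $\pi$. The fidelity is then at most $1/25$, so soundness bounds the acceptance probability by $1/3+1/10+o(1)$. This constant advantage contradicts Proposition~\ref{prop:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:check}]
For the lower bound, apply Proposition~\ref{prop:hard} to the targets $\Psi=\sqrt\pi$, with
\[
m=\min\Big\{\frac n{144},\ \frac{nh^2}{111^2(k+1)^2}\Big\}.
\]
The assumption $k\le c\sqrt{n\ln C}$ ensures that $m\ge h$.

For the upper bound, let $c_1$ be a large constant. If $k\le c_1\ln C$, query all $2^n$ amplitudes. Otherwise run step 1(b) of Protocol 1 for the $1$-flip chain, with $\epsilon=1/2$, $\tau=n^a$, and $R=\lceil c_1n\ln C/k^2\rceil\le n$. This costs $\exp(\mathcal O(R\ln C))=\exp(\mathcal O(n\ln^2C/k^2))$ queries. By~\eqref{eq:complete}, targets with $\tau_1\le n^a$ pass.

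Suppose that the target is $k$-split by $\chi$, and put $\ket v=\chi\ket\psi$. Then $L\ket v=\ket v$. We have $\ell=\mathcal O(\ln C)$ uniformly in $R$, and $b\le k^2/(c_1\ln C)+1$. For large $c_1$, Lemma~\ref{lem:plus} therefore gives $\Gamma2^{-k}\le e^{-\ell}$.

In the definition of $\Pi_j$, replace the projector on the block by the terms of $Y_\ell$ with $|A|\le k$. This changes $\Pi_j$ by at most $M_0(e^{-\ell}+\Gamma2^{-k})\le2\beta$ in norm. The new operator connects only support points within distance $k$, so it commutes with $\chi$. By~\eqref{eq:block}, $\bra v\Pi_j\ket v\ge1-5\beta$. Since $\ket v$ has fidelity at most $1/25$, Lemma~\ref{lem:sound} forces $\Tr(W^\dagger W)>1.03$. Hence split targets fail step 1(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For the lower bound, put $k=\lfloor\sqrt{nh}/2\rfloor$. Let $\pi$ be uniform on the strings whose Hamming weight differs from $n/2$ by more than $k/2$. By~\eqref{eq:binom}, its support has density at least $e^{-(k+2)^2/n}/(n+1)\ge e^{-h}$. Let $\chi$ be $+1$ above weight $n/2$ and $-1$ elsewhere. It is $k$-consistent, and $\chi\ket{\psi_{\pi,\sigma}}$ is orthogonal to $\ket{\psi_{\pi,\sigma}}$.

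Proposition~\ref{prop:sim} compares both laboratory states with the same run of the same classical algorithm. Their acceptance probabilities must differ by at least $1/3$, so $T^{19}e^{3h}2^{-k}=\Omega(1)$. For small $c_0$, this gives $T=\exp(\Omega(\sqrt{nh}))$.

For the upper bound, run step 1(a) with $\beta=10^{-5}$. Flat targets pass, and passing ensures that $\bra{\psi'}\rho\ket{\psi'}$ is within $0.01$ of $F$. Since $\proj{\psi'}=D\proj+^{\otimes n}D^\dagger$, Lemma~\ref{lem:measure} with $b=n$ and $\ell=\ln(100C)$ estimates this quantity with bias at most $0.01$ and modulus at most $C\Gamma$. Average $\mathcal O(C^2\Gamma^2)=\exp(\mathcal O(\sqrt{n\ln C}))$ samples, and accept if step 1(a) passed and the real part of the average exceeds $3/4$.
\end{proof}

\end{appendices}

\end{document}
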